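# Coordinate Writes and Sparse Inner Queries in Composition Optimization: A Cube-Root Lower Bound, Tight for Random Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous methods for composition optimization rely on single-coordinate updates or on sparse inner Jacobians. We ask how far these two features can reduce the cost of minimizing a smooth, strongly convex objective with condition number $\kappa$ in dimension $d$. For $d\ge C\kappa^{2/3}$ and $\epsilon\le\kappa^{-3}$, every randomized first-order method needs $\tilde\Omega(d\kappa^{1/3}\log\frac1\epsilon)$ coordinate writes, even if gradients are free and reads may mix old values arbitrarily. In the same regime, $n_2\ge 2d$ inner components with one nonzero Jacobian entry each need $\tilde\Omega(n_2\kappa^{1/3}\log\frac1\epsilon)$ inner queries. This holds for any finite budget of outer queries, when smoothness constants are prescribed only for the composite objective.

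We also give a method that chooses which old values to read. It matches both bounds up to powers of $\log\kappa$ on randomly oriented objectives, provided $d\ge C\kappa^{2/3}\log\kappa$ and $\epsilon$ is not doubly exponentially small in $d$. For arbitrary orientations it attains the exponent $4/9$, which is below the $1/2$ of accelerated gradient descent. The gap between $1/3$ and $4/9$ in that case remains open.

## 1 Introduction

We study the finite-sum composition problem (Wang et al. 2017; Lian et al. 2017)

$$\min_{x\in\mathbb R^d} f(x):=\frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big),\tag{1}$$

where $G_j:\mathbb R^d\to\mathbb R^{d_2}$, and $f$ is $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu$.

Shen et al. (2018) give two asynchronous methods for (1). AsyVRSC-Shared keeps $x$ in a lock-free memory (Niu et al. 2011) and changes one coordinate per update. Its stated guarantee is $O(d(L_f/\mu)\log\frac1\epsilon)$ updates, where $L_f\ge L$. AsyVRSC-Distributed assumes that the component derivatives have few nonzero entries. Two questions follow. How few coordinate updates can any method use? How few inner evaluations suffice when each inner Jacobian has a single nonzero entry?

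The natural guesses are $d\sqrt\kappa$ and $n_2\sqrt\kappa$. Accelerated gradient descent attains them, and its $\sqrt\kappa$ gradient evaluations are necessary in high dimension (Nesterov 2004). That lower bound counts query points, however. A memory that has held $k$ values in each coordinate can be read at $k^d$ points, and cached inner values can be recombined in as many ways. Lower bounds for asynchronous coordinate descent do not settle the questions either. They concern one algorithm (Cheung et al. 2021) or randomly sampled partial derivatives (Hannah et al. 2019).

One might instead expect sparsity to remove the polynomial dependence on $\kappa$, as it does for sums of convex terms with small supports (Dong et al. 2022). Variance reduction bounds for (1), such as that of Xu and Xu (2021), use the constants of the individual components and are not comparable with bounds in $\kappa$ alone.

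This paper shows that both expectations are wrong. Our contributions are the following.

- For $d\ge C\kappa^{2/3}$ and $\epsilon\le\kappa^{-3}$, any method needs $\tilde\Omega(d\kappa^{1/3}\log\frac1\epsilon)$ writes (Theorem 1).
- In the same regime, with $n_2\ge2d$, maximally sparse inner components need $\tilde\Omega(n_2\kappa^{1/3}\log\frac1\epsilon)$ inner queries. The outer function is unrestricted in sparsity, and its constants may depend on the outer query budget (Theorem 2).
- A method that selects its stale reads attains the exponent $4/9$ on every objective. It attains the optimal exponent $1/3$ on randomly oriented objectives of sufficiently high dimension (Theorem 3 and Corollary 1).

To our knowledge, no earlier bound on these costs is below the square-root rate in high dimension. The method uses polynomially many gradient evaluations, so it establishes a complexity bound rather than a practical speedup.

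The closest earlier result is that of Carmon et al. (2020): $\tilde\Theta((R/r)^{2/3})$ calls to an oracle for balls of radius $r$ minimize a convex function at distance $R$. Our exponent corresponds to $R/r=\sqrt\kappa$. The new work is to show that a product set can imitate such an oracle without accumulating rounding errors, and that it can do little more.

We borrow several other ideas. The hard function is a smoothed maximum of affine pieces (Nemirovski 1994; Guzmán and Nemirovski 2015), with a wall in the spirit of Bubeck et al. (2019). The counting argument is a discrete form of Kaufman's (1968) projection argument. The algorithm combines a level method (Lan 2015), randomized smoothing (Duchi et al. 2012) and an information bound on adaptivity (Russo and Zou 2016).

**Notations.** Norms are Euclidean, $x_p$ is the $p$-th coordinate of $x$, and $P_V$ is the orthogonal projection onto $V$. The minimizer and minimum of $f$ are $x^*$ and $f^*$. An *$\epsilon$-solution* satisfies $f(x)-f^*\le\epsilon(f(0)-f^*)$. The letters $C,c_0$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log\kappa$.

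## 2 Preliminary: Two Cost Measures

**Writes.** The memory starts at zero, and a write replaces one coordinate by any real number. A read returns $f(z)$ and $\nabla f(z)$ at any point $z$ each of whose coordinates is a value that this coordinate has held at some time. The algorithm chooses $z$, reads are free, and the output must be read. This covers lock-free memory with atomic coordinates, any number of workers and any delays.

Equivalently, we charge a first-order method for the distinct nonzero values in each coordinate of its queries, summed over the coordinates.

**Inner queries.** An inner query returns $G_j(x)$ and $\nabla G_j(x)$. An outer query returns $F_i(y)$ and $\nabla F_i(y)$. If $G_j$ depends only on $x_p$, one inner query serves every point with that value of $x_p$. This links the two measures.

## 3 Our Construction and Algorithms

### 3.1 The hard instance

Let $N$ be the largest integer with $4N^3\log^2N\le\kappa$, and put

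$$t=\frac1{N\log N},\quad s=N^{-4},\quad \lambda=\frac1{2N},\quad \beta=\frac t{16N},\quad J=\Big\lfloor\frac{\log(1/\epsilon)}{8\log N}\Big\rfloor .$$

Let $u_1,\dots,u_N$ be a uniformly random orthonormal frame with span $V$. For $b\in[0,\infty)^N$, define the *pieces* $\pi_k(x)=-b_k-\langle u_k,x\rangle$ and

$$\psi_b(x)=\max\Big\{\max_k\pi_k(x),\ \max_k\big(-2\langle u_k,x\rangle\big),\ \frac{\operatorname{dist}(x,V)}t-1,\ \|x\|-2\sqrt N\Big\}.$$

The last three terms hide the pieces outside a thin, bounded tube around $V$. Set

$$\Psi_b=\psi_b+\tfrac\lambda2\|\cdot\|^2,\qquad x_b=\sum_k\max\{1-b_k,\tfrac12\}\,u_k .$$

We nest $J$ copies of this function. Draw $b^0,\dots,b^{J-1}$ with independent standard exponential entries. Starting from $a_0=0$ and $\gamma_0=0$, let

$$\Phi_j(x)=\gamma_j+s^{2j}\Psi_{b^j}\Big(\frac{x-a_j}{s^j}\Big),\qquad a_{j+1}=a_j+s^jx_{b^j},\qquad \gamma_{j+1}=\min\Phi_j+\beta s^{2j}.$$

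With $\Phi=\max_{j<J}\Phi_j$, the hard objective is

$$f(x)=\min_z\Big\{\Phi(z)+\frac1{2t^2}\|x-z\|^2\Big\}.\tag{2}$$

We write $z(x)$ for the minimizer in (2).

### 3.2 LazyLevel

Each epoch starts from the best point $x_0$ found so far. It calls Algorithm 1 once for every power of two $\Gamma$ in $[\|\nabla f(x_0)\|^2/(2L),\ \|\nabla f(x_0)\|^2/\mu]$ and keeps the best result. One of these $O(\log\kappa)$ calls is *correct*, meaning that $\Gamma/2\le f(x_0)-f^*\le\Gamma$.

Within a call we replace $f$ by $f(\sqrt{\Gamma/L}\,\cdot)/\Gamma$, so that $L=\Gamma=1$. This does not affect write counts. Given an integer $k\ge1$, set

$$S=\lceil\kappa^{1/3}\rceil,\quad\alpha=\frac1S,\quad R=\sqrt{2\kappa},\quad r=\frac1{20},\quad h=\frac r{2k\sqrt d},\quad\rho=\frac h{\lceil120\kappa\rceil},\quad M=\lceil C\kappa^3\rceil .$$

Let $\lfloor x\rceil$ be a nearest point of $\rho\mathbb Z^d$, and let $P_Z(x)=f(Z)+\langle\nabla f(Z),x-Z\rangle$. A center $c$ is rounded to a random point $Z$ in one of two ways.

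- **Jittered**, with $k=\lceil(CS\log\kappa)^{1/3}\rceil$. In each coordinate, every interval $[nh,(n+1)h)$ holds one independent uniform point. Draw $\xi$ uniformly from $[-kh/2,kh/2]^d$. Then $Z_p$ is the point held by the interval containing $c_p+\xi_p$.
- **Dithered**, with $k=1$ (Wannamaker et al. 2000). Write $c_p/h=n+u$ with $n\in\mathbb Z$ and $|u|\le\frac12$. Independently over $p$, let $Z_p/h$ equal $n-1$, $n$, $n+1$ with probabilities $\frac12(\frac12-u)^2$, $\frac34-u^2$, $\frac12(\frac12+u)^2$. Then $Z-c$ has mean zero and covariance $\frac{h^2}4I$.

In both cases $\|Z-c\|\le r$.

**Algorithm 1 (one call of LazyLevel).**

1. Set $y=\lfloor x_0\rceil$, $v=x_0$, $K=\mathbb R^d$ and $\ell=f(x_0)-\frac12$.
2. Begin a *stage*. Set $D=\|v-x_0\|^2$. In the jittered version, redraw the grid.
3. Let $c=\lfloor(1-\alpha)y+\alpha v\rceil$. Read at $M$ independent roundings $Z$ of $c$, writing only values that have not been written before.
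4. If $P_Z(v)\le\ell+r^2$ for all of them, *accept* and set $y=c$. Go to step 6 after $16S$ acceptances, and otherwise to step 2.
5. Otherwise, intersect $K$ with $\{P_Z\le\ell\}$ for a violating $Z$. If $K$ has no point within $R$ of $x_0$, go to step 6. Let $v$ be the projection of $x_0$ onto $K$. Go to step 2 if $\|v-x_0\|^2>D+R^2/S$, and otherwise to step 3.
6. Write and read all points $y$ of this call. Return the best among them and $x_0$.

The centers of one stage stay within a constant distance of each other, so its many reads share few values.

## 4 Theoretical Analysis

**Assumption 1 (Conditioning).** The objective is $L$-smooth and $\mu$-strongly convex, where $L$ and $\mu$ are known and $\kappa=L/\mu\ge2$.

**Assumption 2 (Sparsity).** Each $G_j$ depends on one known coordinate and has at most one nonzero output entry. Each coordinate is used by at most $2n_2/d$ components. All components have locally Lipschitz derivatives.

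**Assumption 3 (Random orientation).** We have $f(x)=f_0(Ox)$, where $O$ is uniform on $SO(d)$ and independent of $f_0$.

Under Assumption 2, padding $\mathbb R^{d_2}$ with unused coordinates gives the sparsity ratio of Shen et al. its least possible value, $1/d$. We do not assume globally bounded gradients, since these are incompatible with strong convexity on $\mathbb R^d$. Probabilities below are over both the instance and the algorithm.

### 4.1 Lower bounds

Throughout this subsection, $\kappa\ge C$, $d\ge C\kappa^{2/3}$ and $0<\epsilon\le\kappa^{-3}$. The first lemma describes the nested instance.

**Lemma 1.** *The function (2) satisfies Assumptions 1 and 3. For $0\le j<J$:*

- *(a) if $\|z-a_{j+1}\|\ge ts^j$, then $\Phi_i(z)<\Phi_j(z)$ for all $i>j$;*
- *(b) if $\|z(x)-a_j\|\le2\sqrt Ns^j$, then $\|x-z(x)\|\le2ts^j$;*
- *(c) every $\epsilon$-solution is within $ts^j$ of $a_{j+1}$.*

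The next two lemmas show that distant points of $V$ differ in most coordinates, and that a successful method must query many well-spread points near $V$.

**Lemma 2.** *With probability at least $0.99$, all nonzero $x\in V$ and all $\eta\ge1/N$ satisfy*

$$\#\{p:\sqrt d\,|x_p|\le\eta\|x\|\}\le18\eta d .$$

**Lemma 3.** *Fix a first-order method and a level $j$, and let $m=\lfloor N/4\rfloor$. With probability at least $0.98$, the following holds. If the method queries an $\epsilon$-solution, then it has queries $a_j+s^j\xi_1,\dots,a_j+s^j\xi_m$, not necessarily distinct, such that*

$$\operatorname{dist}(\xi_i,V)\le3t,\qquad\|\xi_i\|\le3\sqrt N,\qquad\sum_{i<i'}\min\Big\{1,\frac t{\|P_V(\xi_i-\xi_{i'})\|}\Big\}\le Cm.\tag{3}$$

A *level-$j$ cell* is a coordinate $p$ together with an interval $[n\tau_j,(n+1)\tau_j)$, where $n\in\mathbb Z$ and $\tau_j=ts^j/\sqrt d$. A query occupies the cell if its $p$-th coordinate lies in that interval.

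**Lemma 4.** *For every first-order method, with probability at least $0.95$, either it queries no $\epsilon$-solution or its queries occupy at least $c_0dNJ$ cells of level $J-1$.*

These lemmas yield the two lower bounds.

**Theorem 1.** *Let $\kappa\ge C$, $d\ge C\kappa^{2/3}$ and $\epsilon\le\kappa^{-3}$. There is a random objective satisfying Assumptions 1 and 3 with the following property. Every algorithm that outputs an $\epsilon$-solution with probability at least $2/3$ makes, with probability at least $1/2$, at least*

$$c_0\,d\,\frac{\kappa^{1/3}}{\log^{5/3}\kappa}\,\log\frac1\epsilon$$

*writes.*

Taking $n_1=n_2=1$ and $G_1(x)=x$ makes this an instance of (1) with $L_f=L$. Hence no change of step sizes, estimator, coordinate selection or delays can bring the exponent of AsyVRSC-Shared below $1/3$.

**Theorem 2.** *Let $\kappa,d,\epsilon$ be as in Theorem 1, and let $n_1\ge1$, $n_2\ge2d$ and $1\le Q<\infty$. There is a random instance of (1) satisfying Assumptions 1–3 with the following property. Every algorithm that uses at most $Q$ outer queries and outputs an $\epsilon$-solution with probability at least $2/3$ makes, with probability at least $1/2$, at least*

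$$c_0\,n_2\,\frac{\kappa^{1/3}}{\log^{5/3}\kappa}\,\log\frac1\epsilon$$

*inner queries.*

The outer function of this instance has dense gradients, and the constants of the components depend on $Q$. The bound concerns the condition number of $f$ itself.

### 4.2 Upper bounds

We first bound the cost of a call.

**Lemma 5.** *Under Assumption 1, a call has at most $18S$ stages, $O(\kappa^5)$ reads and $O(kSd\log\kappa)$ writes.*

The main difficulty is that the accepted center depends on the grid used to test it. The next lemma shows that the steps nevertheless make progress on one fixed smoothing of $f$.

**Lemma 6.** *Let Assumption 1 hold. In a correct call there is a fixed centered random vector $\bar g$, with $\|\bar g\|\le r$, such that $\bar f(x)=\mathbb Ef(x+\bar g)$ satisfies*

$$\mathbb E\big[\mathbf 1_{\mathrm{accept}}\big(\bar f(c)-(1-\alpha)\bar f(y)-\alpha\ell\big)\big]\le6\alpha r^2\tag{4}$$

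*in every stage, conditionally on the past, in each of these cases:*

- *(a) the rounding is jittered;*
- *(b) the rounding is dithered, Assumption 3 holds, $d\ge C\kappa^{2/3}\log\kappa$, and $O$ lies outside a set of probability $e^{-d}$ that depends only on $f_0$ and $\Gamma$.*

**Theorem 3.** *Let Assumption 1 hold and $\epsilon\le1/2$. With probability at least $2/3$, LazyLevel finds an $\epsilon$-solution using $O(\kappa^5\log\kappa\log\frac1\epsilon)$ reads and the following numbers of writes.*

- *(a) The jittered version uses $O(d\kappa^{4/9}\log^{7/3}\kappa\,\log\frac1\epsilon)$ writes.*
- *(b) If Assumption 3 holds, $d\ge C\kappa^{2/3}\log\kappa$ and $\log\frac1\epsilon\le e^{d/2}$, the dithered version uses $O(d\kappa^{1/3}\log^2\kappa\,\log\frac1\epsilon)$ writes.*

Under Assumption 2, each new coordinate value costs at most $2n_2/d$ inner queries, and each read costs $n_1$ outer queries. This gives the following consequence.

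**Corollary 1.** *Under Assumptions 1 and 2, $\tilde O(n_2\kappa^{4/9}\log\frac1\epsilon)$ inner queries and $\tilde O(n_1\kappa^5\log\frac1\epsilon)$ outer queries suffice. If the conditions of Theorems 2 and 3(b) also hold, the optimal number of inner queries with this outer budget is $\tilde\Theta(n_2\kappa^{1/3}\log\frac1\epsilon)$.*

An algorithm that may choose an orthonormal basis for its memory in advance can enforce Assumption 3 itself. Theorem 1 still applies, because its distribution is rotation invariant. In that model, and in the common range of Theorems 1 and 3(b), the worst-case number of writes is therefore $\tilde\Theta(d\kappa^{1/3}\log\frac1\epsilon)$.

## 5 Conclusion

Coordinate writes and maximally sparse inner queries are governed by the number of distinct values per coordinate. In high dimension, the exponent of $\kappa$ in this number is $1/3$ for randomly oriented objectives. For a prescribed basis we have shown only that it lies between $1/3$ and $4/9$. Our upper bounds also require the algorithm to choose its stale values. We do not know whether the square-root rate can be beaten when every read must return the current memory.

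## Appendix A: Some Basic Lemmas

**Lemma 7 (Moreau envelope, standard).** *Let $\Phi$ be finite and $\lambda$-strongly convex, and let $f(x)=\min_z\{\Phi(z)+\frac L2\|x-z\|^2\}$. Then $f\le\Phi$, and both have the same minimizer and minimum. The function $f$ is $L$-smooth and $\frac{\lambda L}{\lambda+L}$-strongly convex, and $\nabla f(x)=L(x-z(x))\in\partial\Phi(z(x))$.*

**Lemma 8 (Rademacher–Menshov).** *If $\|v_j-v_i\|^2\le D_j-D_i$ for $0\le i\le j\le n$, then*

$$\sum_p\max_i|v_{i,p}-v_{0,p}|\le\big(1+\log_2(n+1)\big)\sqrt{d(D_n-D_0)}.$$

*Proof.* Each $v_i-v_0$ is a sum of increments over dyadic intervals, with at most one of each length. For a fixed length, the squared norms of the increments sum to at most $D_n-D_0$. Their coordinatewise maximum therefore has $\ell_1$ norm at most $\sqrt{d(D_n-D_0)}$. Sum over the lengths. ∎

**Lemma 9.** *Let $\omega$ take values in a finite product of intervals of length $h$, with relative entropy $\mathcal K$ from the uniform law. Let $I$ be an independent random index set that contains each index with probability at most $1/k$. Then $\omega_I$ can be coupled with a vector $\omega'$, uniform on the intervals in $I$ given $I$, so that $\mathbb E\|\omega_I-\omega'\|^2\le h^2\mathcal K/k$.*

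*Proof.* The chain rule writes $\mathcal K=\sum_e\mathcal K_e$, where $\mathcal K_e\ge0$ is the relative entropy of $\omega_e$ given all earlier entries. By convexity, conditioning on fewer entries can only decrease this term. Thus the relative entropy of $\omega_I$ is at most $\sum_{e\in I}\mathcal K_e$, whose mean is at most $\mathcal K/k$.

Talagrand (1996) proved $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian measure, where $W_2$ is the quadratic transport distance. The Gaussian distribution function is $(2\pi)^{-1/2}$-Lipschitz, so $W_2^2\le h^2\,\mathrm{KL}$ on a cube of side $h$. Apply this for each $I$. ∎

**Lemma 10 (Meckes 2019, Chapter 5).** *If $d\ge3$ and $T:SO(d)\to\mathbb R$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\Pr[|T-\mathbb ET|\ge\eta]\le2\exp(-c_0d\eta^2/\Lambda^2)$.*

## Appendix B: Analysis for Section 4.1

We use freely that $N$ is large. The choice of parameters gives $J\ge1$, $\epsilon\le s^{2J}$ and $d\ge CN^2\log N$.

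**Proof of Lemma 1.** The function $\psi_b$ is $1/t$-Lipschitz, with $\psi_b(0)=0$ and $\psi_b\ge\psi_b(x_b)=-1$. Also $\sqrt N/2\le\|x_b\|\le\sqrt N$.

Fix $x$, and let $E=\psi_b(x)+1$ and $\delta_k=\langle u_k,x-x_b\rangle$. The definition of $\psi_b$ gives $E\ge-\delta_k$ for every $k$, and $E\ge\operatorname{dist}(x,V)/t$. Hence

$$\|x-x_b\|\le2NE+\sum_k\delta_k^+,\qquad\lambda\langle x_b,x-x_b\rangle\ge-\frac E2+\frac1{4N}\sum_k\delta_k^+ .$$

It follows that

$$\Psi_b(x)-\Psi_b(x_b)\ge\frac{\|x-x_b\|}{4N}+\frac\lambda2\|x-x_b\|^2.\tag{5}$$

So $\Phi_j$ is minimized at $a_{j+1}$, with value $m_j\in[\gamma_j-s^{2j},\gamma_j]$. In particular, $m_{j+1}\ge m_j+(\beta-s^2)s^{2j}>m_j$. We also have $\|a_i-a_j\|\le2\sqrt Ns^j$ for $i\ge j$.

(a) Let $\varrho=\|z-a_{j+1}\|/s^j\ge t$. By (5) and the Lipschitz bound,

$$\Phi_j(z)\ge m_j+s^{2j}\Big(\frac\varrho{4N}+\frac{\lambda\varrho^2}2\Big),\qquad\Phi_{j+1}(z)\le m_j+s^{2j}\Big(\beta+\frac{s\varrho}t+\frac{\lambda\varrho^2}2\Big).$$

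Since $s/t\le1/(8N)$ and $\varrho/(8N)\ge2\beta$, we get $\Phi_{j+1}(z)<\Phi_j(z)$. Moreover, $\|z-a_{j+2}\|\ge ts^j-\sqrt Ns^{j+1}\ge ts^{j+1}$, so induction gives the claim.

(b) Suppose $\|z-a_j\|\le2\sqrt Ns^j$ and $i<j$. Then $\|z-a_{i+1}\|\le4\sqrt Ns^{i+1}$. As $\Psi_b$ is $2/t$-Lipschitz within distance one of $x_b$,

$$\Phi_i(z)\le m_i+8\sqrt Ns^{2i+1}/t<m_{i+1}\le\Phi_j(z).\tag{6}$$

Thus only levels $i\ge j$ can be active at $z$. Their subgradients have norm at most $s^i/t+\lambda\|z-a_i\|\le2s^j/t$. Lemma 7 with $L=t^{-2}$ proves (b).

(c) By (6), $a_J$ minimizes $\Phi$. By (a), $\Phi(0)=\Phi_0(0)=0$, so $f(0)-f^*\le1$. Lemma 7 shows that $f$ is $\frac1{4N}$-strongly convex, with condition number at most $4N/t^2\le\kappa$. An $\epsilon$-solution is therefore within $\sqrt{8N}s^J$ of $a_J$, and hence within $5\sqrt Ns^{j+1}\le ts^j$ of $a_{j+1}$.

Assumption 3 holds because the frame is uniformly random. ∎

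**Proof of Lemma 2.** Realize $V$ as the range of a $d\times N$ standard Gaussian matrix $A$. With probability at least $1-e^{-d/2}$ we have $\|A\|\le3\sqrt d$ (Davidson and Szarek 2001).

Take an $N^{-2}$-net of the unit sphere with at most $(3N^2)^N$ points. Fix a net point $w$ and a value $\eta=2^i/N\le1$. The number of $p$ with $|(Aw)_p|\le4\eta$ is binomial with mean at most $4\eta d$. It exceeds $8\eta d$ with probability at most $e^{-d/N}$. Since $d\ge CN^2\log N$, a union bound covers all such $w$ and $\eta$.

Now let $x=Aw'$ with $\|w'\|=1$, and let $w$ be the nearest net point. At most $9dN^{-4}\eta^{-2}\le\eta d$ coordinates of $A(w-w')$ exceed $\eta$ in absolute value. The condition $\sqrt d|x_p|\le\eta\|x\|$ implies $|x_p|\le3\eta$, so it holds for at most $9\eta d$ coordinates. Rounding a general $\eta$ upward loses a factor of two, and the claim is trivial for $\eta\ge1/18$. ∎

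**Proof of Lemma 3.** Condition on the frame, the earlier levels and the method's randomness. Write $b=b^j$, and represent a query $x$ by $\xi=(x-a_j)/s^j$. Call it *relevant* if $\operatorname{dist}(\xi,V)\le3t$ and $\|\xi\|\le3\sqrt N$. Call it *close* if $\|\xi-x_b\|\le3t$.

*A simulated run.* At a relevant query, expose every unexposed piece whose value at $\xi$ is within $6t$ of $\max_k\pi_k(\xi)$. Do this one piece at a time, in decreasing order of value. Answer each query using (2) with the later levels and the unexposed pieces of level $j$ deleted. Stop when $m$ pieces have been exposed. Let $k_i$ be the $i$-th exposed piece and $\xi_i$ the query that exposed it.

We claim that the answers are correct before the first close query. Suppose $x$ is not close, and let $z=z(x)$ and $\zeta=(z-a_j)/s^j$. Lemma 1(b) rules out $\|z-a_{j+1}\|<ts^j$. By Lemma 1(a), the later levels are then inactive at $z$.

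Suppose that piece $k$ of level $j$ is active at $z$. Then $\pi_k(\zeta)\ge-2\langle u_k,\zeta\rangle$, so $\langle u_k,\zeta\rangle\ge b_k$ and $\psi_b(\zeta)=\pi_k(\zeta)\le0$. This forces $\operatorname{dist}(\zeta,V)\le t$ and $\|\zeta\|\le2\sqrt N$. Lemma 1(b) gives $\|\xi-\zeta\|\le2t$. Thus $\xi$ is relevant, and piece $k$ is within $4t$ of the largest piece at $\xi$, so it has been exposed.

The deletions therefore leave $\Phi$ unchanged near $z$. By convexity they do not change the answer, which proves the claim.

A close query is relevant. Every piece with $b_k\le\frac12$ is maximal at $x_b$, so it is within $6t$ of the maximum at that query. Since $1-e^{-1/2}>1/4$, there are at least $m$ such pieces with probability at least $0.99$. On this event, Lemma 1(c) shows that a method which queries an $\epsilon$-solution produces all of $\xi_1,\dots,\xi_m$ in its true run.

*Spreading.* The simulated history consists of the exposed values and a lower bound on each unexposed $b_k$. Given this history, the excesses over these bounds are independent standard exponentials.

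Just after the $i$-th exposure, each unexposed piece is known to lie below $\pi_{k_i}$ at $\xi_i$. Its gap $\sigma_{ik}=\pi_{k_i}(\xi_i)-\pi_k(\xi_i)$ is thus at least a standard exponential variable. Conditionally on the history,

$$\mathbb E\min\{1,8t/\sigma_{ik}\}\le Ct\log(1/t)\le C/N .$$

For $i'>i$, put $D_{ii'}=\|P_V(\xi_i-\xi_{i'})\|$. Since $\pi_{k_{i'}}(\xi_{i'})\ge\pi_{k_i}(\xi_{i'})-6t$, we have $\sigma_{ik_{i'}}\le6t+2D_{ii'}$. Consequently,

$$\min\{1,t/D_{ii'}\}\le\min\{1,8t/\sigma_{ik_{i'}}\}.$$

The indices $k_{i'}$ are distinct. Each $i$ therefore contributes at most $C$ in expectation to the sum in (3), taken over the exposures that occur. Markov's inequality gives (3) with a further loss of $0.01$ in probability. ∎

**Proof of Lemma 4.** By Markov's inequality, with probability at least $0.95$ the conclusion of Lemma 2 holds and that of Lemma 3 holds for at least half of the levels. Assume this, and assume that an $\epsilon$-solution is queried. Fix one of these levels $j$.

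Let $e_p$ be the $p$-th coordinate vector. Call $(i,p)$ *good* if

$$\|P_Ve_p\|\le4\sqrt{N/d}\qquad\text{and}\qquad|(\xi_i-P_V\xi_i)_p|\le6t/\sqrt d .$$

The first condition fails for at most $d/16$ coordinates, because $\sum_p\|P_Ve_p\|^2=N$. The second fails for at most $d/4$. So there are at least $md/2$ good pairs. The *value* of a pair is $(a_j+s^j\xi_i)_p$.

If the values of good pairs $(i,p)$ and $(i',p)$ share a level-$j$ cell, then $|(P_V(\xi_i-\xi_{i'}))_p|\le13t/\sqrt d$. By Lemma 2, this happens for at most

$$Cd\big(1/N+\min\{1,t/D_{ii'}\}\big)$$

coordinates. By (3), the squares of the numbers of good pairs in the cells sum to at most $Cmd$. Cauchy–Schwarz now shows that good values occupy at least $(md/2)^2/(Cmd)\ge c_0Nd$ level-$j$ cells.

It remains to add up the levels. Consider a good value in coordinate $p$ from a level $j'>j$. The two conditions above give $|\xi_{i,p}|\le13N/\sqrt d$. Since $a_{j'}-a_{j+1}\in V$, they also give $|(a_{j'}-a_{j+1})_p|\le8Ns^{j+1}/\sqrt d$. The value is therefore within $21Ns^{j+1}/\sqrt d\le\tau_j/2$ of $(a_{j+1})_p$.

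Thus good values of later levels occupy at most $2d$ level-$j$ cells. Discard those cells, and choose one good value in each remaining occupied cell. Two values chosen at levels $j\le j'$ lie in different level-$j$ cells. Since $1/s$ is an integer, the cells are nested, so they also lie in different cells of level $J-1$. We have chosen at least $\frac J2(c_0Nd-2d)$ values, which proves the lemma. ∎

**Proof of Theorem 1.** Every occupied cell requires a write, except for the $d$ cells containing zero. Lemma 4 gives $\Omega(dNJ)$ writes with probability at least $2/3-0.05$. Finally, $N=\Theta(\kappa^{1/3}\log^{-2/3}\kappa)$ and $J=\Theta(\log\frac1\epsilon/\log\kappa)$. ∎

**Proof of Theorem 2.** We make the outer function vanish unless it is given inner values that cannot be guessed. Put

$$q=\lfloor n_2/d\rfloor-1,\qquad\tau=\tau_{J-1},\qquad\theta=\frac\tau{2Q+8},\qquad\delta=\frac1{100Q}.$$

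Let $B$ be a smooth function supported in $[-\frac23,\frac23]$ and equal to one on $[-\frac12,\frac12]$. For $p\le d$ and $l\le q$, define

$$\phi_{p,l}(w)=\sum_{n\in\mathbb Z}\zeta_{p,l,n}B(w/\theta-n),$$

where the coefficients $\zeta_{p,l,n}$ are independent and uniform on $[0,1]$.

Use one inner component for each $n_2x_p$ and one for each $n_2\phi_{p,l}(x_p)$, each in its own output coordinate. Set the remaining components to zero. Their average is $(x,\phi(x))$, where $\phi(x)=(\phi_{p,l}(x_p))_{p,l}$.

Let $\chi$ be smooth, equal to one near zero and equal to zero on $[1,\infty)$. With $f$ from (2), take every outer component to be

$$F(x,y)=f(x)\,\chi\big(\|y-\phi(x)\|^2/\delta^2\big).$$

The composite objective is exactly $f$, and Assumptions 1–3 hold.

Consider the following simulation, in which all coefficients start covered.

- An inner query to $\phi_{p,l}$ at $w$ uncovers the coefficients with $|n-w/\theta|<1$. Inner queries are answered correctly.
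- An outer query $(x,y)$ is answered by zero if, for some $(p,l)$, the coefficient with index nearest to $x_p/\theta$ is covered.
- Any other outer query uncovers all coefficients with $|n-x_p/\theta|<1$. It is answered correctly, using one query to $f$ at $x$.

Covered coefficients remain independent and uniform given the history. Each zero answer is therefore wrong with probability at most $2\delta$. The simulation agrees with the true run with probability at least $0.98$.

An outer query uncovers only neighbors of indices that were already uncovered. Hence, whenever $f$ is queried at $x$, each $\phi_{p,l}$ has received an inner query within $(Q+2)\theta\le\tau/2$ of $x_p$. Each occupied cell of level $J-1$ thus requires an inner query for every $l$, and one inner query serves at most two cells.

The simulation, followed by a query at the output, is a first-order method for $f$. By Lemma 4, with probability at least $2/3-0.07$ the algorithm makes at least $q(c_0dNJ-d)/2$ inner queries. Since $q\ge n_2/(3d)$, the theorem follows. ∎

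## Appendix C: Analysis for Section 4.2

We work in the normalization $L=\Gamma=1$. The range of $\Gamma$ ensures $\|\nabla f(x_0)\|\le\sqrt2$. The choice of $\rho$ gives $4R\rho\sqrt d\le\alpha r^2$. By induction, $\|v-x_0\|\le R$, and all points $y$ and $c$ are within $R+1$ of $x_0$. Every rounding therefore satisfies $\|\nabla f(Z)\|\le4R$.

**Proof of Lemma 5.** There are at most $16S$ accepting stages. Every other stage, except possibly the last, increases $\|v-x_0\|^2$ by more than $R^2/S$. This gives at most $18S$ stages.

Let $v_0,v_1,\dots$ be the successive projections and $D_i=\|v_i-x_0\|^2$. The sets $K$ are convex and nested, so

$$\|v_j-v_i\|^2\le D_j-D_i\qquad(i\le j).\tag{7}$$

Each cut moves $v$ by at least $r^2/(4R)$. By (7), there are $O(\kappa^2)$ executions of step 3, and hence $O(\kappa^5)$ reads.

The projections tested within one stage have values $D_i$ in an interval of length $R^2/S$, and $\alpha R/\sqrt S\le\sqrt2$. By Lemma 8, the ranges of the coordinates of $c$ during the stage have total length $O(\sqrt d\log\kappa)$. The grid has one value per interval of length $h$, and rounding reaches $O(k)$ further intervals in each coordinate. A stage therefore costs

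$$O\big(h^{-1}\sqrt d\log\kappa+kd\big)=O(kd\log\kappa)$$

writes. Step 6 adds $O(Sd)$. ∎

**Proof of Lemma 6.** Condition on the start of the stage. If it accepts, let $c$ and $v$ be the accepted values, and let $Z$ be one additional independent rounding of $c$ on the same grid.

Suppose a single rounding violates a given test with probability $q$. That test accepts with probability $(1-q)^M$, and $q(1-q)^M\le1/M$. There are $O(\kappa^2)$ tests, and $P_Z(v)-\ell\le f(v)-\ell=O(\kappa)$. The choice of $M$ thus gives

$$\mathbb E\big[\mathbf 1_{\mathrm{accept}}(P_Z(v)-\ell)\big]\le2r^2.\tag{8}$$

For any $g$ with $\|g\|\le r$, we can write $c+g=(1-\alpha)(y+g)+\alpha(v+g)+e$ with $\|e\|\le\rho\sqrt d$. Smoothness gives $f(c+g)\le P_Z(c+g)+\frac12\|c+g-Z\|^2$. Using $P_Z\le f$ and $\|\nabla f(Z)-\nabla f(c)\|\le r$, we obtain

$$f(c+g)\le(1-\alpha)f(y+g)+\alpha P_Z(v)+\alpha\langle\nabla f(c),g\rangle+2\alpha r^2+\tfrac12\|c+g-Z\|^2.\tag{9}$$

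*Case (a).* Let $\bar g$ be uniform on $[-kh/2,kh/2]^d$. We construct $g$ that has this law given the accepted center, with $c+g$ close to $Z$.

Let $Y=c$ if the stage accepts, and $Y=\bot$ otherwise. By (7), $c$ is a point of $\rho\mathbb Z^d$ within distance $3$ of the first center of the stage. So $Y$ has at most $(Ck\kappa)^d$ possible values, and its entropy is $H(Y)\le Cd\log\kappa$.

Only finitely many grid points can be used in the stage. Given $Y=c$, their joint law has relative entropy at most $\log(1/\Pr[Y=c])$ from the uniform law. The fresh vector $\xi$ defining $Z$ selects a set $I$ of $d$ intervals, each with probability at most $1/k$. Lemma 9 provides $Z'$, uniform on these intervals given $(Y,I)$, such that

$$\mathbb E\big[\mathbf 1_{\mathrm{accept}}\|Z-Z'\|^2\big]\le h^2H(Y)/k .$$

We draw $Z'$ from this coupling given $(Y,I,Z)$, using new randomness. It is then independent of $\xi$ given $(Y,I)$.

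Set $g_p=Z'_p-c_p$ if the selected interval lies inside $[c_p-kh/2,c_p+kh/2]$, and $g_p=\xi_p$ otherwise. Given $(Y,I)$, the vectors $g$ and $\xi$ have the same law. Hence $g$ has the law of $\bar g$ given $Y$. The second alternative has probability at most $2/k$ in each coordinate, so

$$\mathbb E\big[\mathbf 1_{\mathrm{accept}}\|c+g-Z\|^2\big]\le\frac{2h^2(H(Y)+2d)}k\le\frac{Cr^2\log\kappa}{k^3}\le2\alpha r^2 .$$

Multiply (9) by $\mathbf 1_{\mathrm{accept}}$ and take expectations. The inner product has mean zero, and (8) gives (4).

*Case (b).* The law $\nu$ of $Z-c$ depends only on $c$ modulo $h\mathbb Z^d$. There are at most $\lceil120\kappa\rceil^d$ such laws. Let $\bar g$ have any fixed one of them. We claim that, with probability at least $1-e^{-d}$ over $O$,

$$\big|\mathbb E_{g\sim\nu}f(x+g)-\bar f(x)\big|\le\alpha r^2\quad\text{for all }\nu\text{ and all }x\text{ with }\|x-x^*\|\le3R.\tag{10}$$

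Put $\eta=\alpha r^2/10$, and define

$$q_a(w)=f_0(a+w)-f_0(a)-\langle\nabla f_0(a),w\rangle,\qquad T_{a,\nu}(O)=\mathbb E_{g\sim\nu}\,q_a(Og).$$

Since $\nu$ is centered, $\mathbb E_\nu f(x+g)=f(x)+T_{Ox,\nu}(O)$. For $\|w\|\le r$, the quantity $q_a(w)$ is $1$-Lipschitz in each of $w$ and $a$. We use three estimates.

First, $\nu$ has covariance $\frac{h^2}4I$. Therefore

$$|T_{a,\nu}(O)-T_{a,\nu}(O')|\le\mathbb E\|(O-O')g\|\le h\|O-O'\|_F .$$

As $h^2\le1/d$, Lemma 10 bounds the probability of a deviation $\eta$ from the mean by $2\exp(-c_0d^2\eta^2)$.

Second, that mean equals $\mathbb E_\nu\varphi_a(\|g\|)$, where $\varphi_a(u)$ is the average of $q_a$ over the sphere of radius $u$. This function is $1$-Lipschitz on $[0,r]$. The coordinates of $g$ are independent and bounded by $2h$, so $\mathbb E\big|\|g\|-h\sqrt d/2\big|\le Ch\le\eta$. Thus every mean is within $\eta$ of $\varphi_a(h\sqrt d/2)$, which does not depend on $\nu$.

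Third, the ball of radius $3R$ around the minimizer of $f_0$ has an $\eta$-net of size $(C\kappa)^d$. A union bound over this net and all $\nu$ fails with probability at most

$$2(C\kappa)^{2d}\exp(-c_0d^2/S^2)\le e^{-d},$$

because $d\ge C\kappa^{2/3}\log\kappa$. Otherwise, any two laws give values of $T$ that differ by at most $6\eta$ throughout the ball. This proves (10).

In a correct call, $\|x_0-x^*\|\le R$, so $y$ and $c$ lie within $3R$ of $x^*$. Take $g=Z-c$ in (9). Its last term vanishes, and the inner product has mean zero. Applying (8), and applying (10) at $c$ and $y$, gives (4). ∎

**Proof of Theorem 3.** Consider a correct call in which (4) holds. Every cut satisfies $P_Z(x^*)\le f^*\le\ell$, and $\|x^*-x_0\|\le R$. So the call does not stop in step 5, and it produces $y_0,\dots,y_{16S}$. Summing (4) over at most $18S$ stages yields

$$\mathbb E\big[\bar f(y_{16S})-\bar f(y_0)\big]+\alpha\sum_{i<16S}\mathbb E\big[\bar f(y_i)-\ell\big]\le108r^2 .$$

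Jensen's inequality gives $\bar f\ge f$, and smoothness gives $\bar f(y_0)\le f(x_0)+1\le f^*+2$. Therefore

$$\mathbb E\min_if(y_i)\le\ell+\frac{2+108r^2}{16}\le f(x_0)-\frac14 .$$

Since $f(x_0)-f^*\le1$, an epoch multiplies the gap by at most $3/4$ in expectation. It never increases the gap.

In case (a), Markov's inequality shows that $\lceil\log_{4/3}(10/\epsilon)\rceil$ epochs give an $\epsilon$-solution with probability at least $0.9$.

In case (b), at most $\log_2(1/\epsilon)+2$ values of $\Gamma$ can be correct before an $\epsilon$-solution is found. With probability at least $0.9$, the matrix $O$ avoids all their exceptional sets. On this event, apply the same argument to the gap multiplied by the indicator that no $\epsilon$-solution has been found. The overall success probability is at least $0.8$.

Each epoch has $O(\log\kappa)$ calls. Lemma 5 now gives the stated counts, with $k=O(\kappa^{1/9}\log^{1/3}\kappa)$ in case (a) and $k=1$ in case (b). ∎
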